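# A Short Proof of Global Convergence for a Trust Region Algorithm with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding et al. state that their nonmonotone adaptive trust region algorithm either stops or drives the gradient to zero. This paper gives a short, self-contained proof based on one inequality: in a single step, the square of a Lipschitz minorant of the gradient norm falls by at most a constant times the predicted reduction. The inequality replaces the classical argument that passes from a lower limit to a limit. Under the original conditions on the model Hessians, the proof covers every continuously differentiable objective and every retraction on the Stiefel manifold. On a general manifold it needs, besides the original hypotheses, a uniformity condition on the retraction, which then holds automatically for compact level sets and for the exponential map. An example shows that the statement is false if this condition is omitted.

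**Index Terms**—Orthogonal Constraints, Stiefel Manifold, Nonmonotone Trust Region Algorithm, Global Convergence.

## I. Introduction

CONSIDER the minimization of a continuously differentiable function over matrices with orthonormal columns,

$$\min_{X\in\mathbb R^{n\times r}} f(X)\quad \text{s.t.}\quad X^TX=I_r. \tag{I.1}$$

The feasible set is the compact Stiefel manifold $St(n,r)$. Such problems arise in eigenvalue computation, electronic structure and signal separation [2], [3].

Ding, Wen, Yi, Mei, Qin and Luo [1] solve (I.1) by a Riemannian trust region method [4]. It combines the adaptive radius of [5], [6] with the averaged nonmonotone test of [7], [8]; related methods appear in [9], [10]. Their main result [1, Theorem III.2] says that the gradients $g_k$ of an infinite run tend to zero. It is derived from four lemmas and an auxiliary theorem. That derivation uses the monotone acceptance test in [1, (III.25)], and then treats the shrinking factor $\rho^\alpha$ of the radius as independent of $k$. Neither step is justified there.

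The existing proofs of such results fall into two classes. In the first, the radius restarts after every successful step at a size controlled from below by $\|g_k\|$, and one summation suffices. Curtis, Lubberts and Robinson [11] give a particularly concise version. This argument does not apply to the algorithm printed in [1], where the counter $\alpha$ is never reset.

The second class allows the radius to remember earlier failures. One shows that the gradients cannot stay away from zero. A further argument, going back to Thomas [12], then follows the iterates through blocks of iterations, until the gradient crosses a second threshold or the iterate leaves a ball. See [13, Theorem 6.4.6], [14, Theorem 4.6] and, on manifolds, [4, Theorem 4.4]. The recent framework of Rieussec and Bastin [15, Theorem 2.4] also relies on it. This is the simplest earlier route we know that can be adapted to the algorithm of [1].

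We replace the block argument by a one-step inequality. Suppose for the moment that a step of radius $\Delta_k$ changes the gradient norm by at most $L\Delta_k$. A norm cannot fall by more than its own value, so

$$\|g_k\|^2-\|g_{k+1}\|^2\le 2\|g_k\|\min\{L\Delta_k,\|g_k\|\}. \tag{I.2}$$

Up to a constant, the right side is the Cauchy decrease, which is summable. Hence $\|g_k\|$ has a limit, and a nonzero limit is easily excluded. When the gradient is only uniformly continuous, as in [1], the same line works for a Lipschitz minorant of its norm. No blocks, exit times or pairs of thresholds occur.

This proves the theorem of [1] for problem (I.1), with every retraction and with or without resetting $\alpha$. As in [1], the model Hessians are bounded and have positive curvature along the direction that defines the radius. For arbitrary manifolds and retractions the literal statement is false (Section IV). There we prove it under a uniformity condition on the retraction, of the kind used in [4].

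Several ingredients are known. Lemma III.1 comes from [7], [8], and Lemma III.2 is the usual acceptance estimate [13]. The minorant is the Pasch–Hausdorff envelope [16, Chapter 9]. Proving that squared gradient norms converge by summing their increments is a device from stochastic gradient theory [17, Corollary 4.12]. Our contribution is to match the increment with the Cauchy decrease, and to use the envelope so that no Lipschitz gradient is needed. We have not found this argument in the trust region literature.

## II. Preliminary Preparation

This section describes the trial step, the retraction and the algorithm. Throughout, $M$ is a finite-dimensional Riemannian manifold, $f:M\to\mathbb R$ is continuously differentiable, and $C(x_0)=\{x:f(x)\le f(x_0)\}$. We write $d_R$ for the Riemannian distance and use the bounded metric $\operatorname{dist}=\min\{d_R,1\}$, which equals $1$ between different components.

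### A. The Trust Region Step

At an iterate $x_k$, let $g_k=\operatorname{grad}f(x_k)$ and let $H_k$ be a symmetric operator on $T_{x_k}M$. The predicted reduction of a tangent vector $d$ is

$$\operatorname{Pred}_k(d)=-\langle g_k,d\rangle-\tfrac12\langle H_kd,d\rangle .$$

A *trial step of radius* $\Delta$ is a vector $d$ that satisfies the Cauchy decrease condition [1, (II.12)]:

$$\|d\|\le\Delta,\qquad \operatorname{Pred}_k(d)\ge\beta\|g_k\|\min\Big\{\Delta,\frac{\|g_k\|}{\|H_k\|}\Big\}. \tag{II.1}$$

Here $\beta\in(0,1)$ is fixed, and the quotient is $+\infty$ if $H_k=0$. Exact and truncated conjugate gradient solutions of the subproblem qualify with $\beta=1/2$.

### B. Retractions

A retraction is a $C^1$ map $R:TM\to M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.

**Definition II.1.** The retraction is *uniform* on $K\subset M$, for the given $f$, if the following hold.

(U1) There is $L>0$ such that $\operatorname{dist}(x,R_x(v))\le L\|v\|$ for all $x\in K$ and $v\in T_xM$.

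(U2) For every $\theta>0$ there is $\sigma>0$ such that

$$f(R_x(v))\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\theta\|v\|$$

whenever $x\in K$, $\|v\|\le\sigma$, and the right side is less than $f(x)$.

Condition (U1) is the distance condition of [4, Theorem 4.4]. Condition (U2) is a one-sided, first-order form of the Taylor estimate quoted in [1, Lemma III.4], with uniformity in the base point made explicit.

We call $\operatorname{grad}f$ *uniformly continuous* on a set if, for every $\theta>0$, there is $\sigma>0$ with the following property. For each geodesic of length at most $\sigma$ with endpoints in the set, the gradients at the endpoints differ by less than $\theta$ after parallel transport.

**Lemma II.1.** (a) Every retraction is uniform on every compact set $K$.

(b) If $M$ is complete and $\operatorname{grad}f$ is uniformly continuous on $C(x_0)$, then the exponential map is uniform on $C(x_0)$.

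*Proof:* (a) The set $\{(x,v):x\in K,\ \|v\|\le1\}$ is compact, so $\|DR_x(v)\|\le L$ on it for some $L\ge1$. For $\|v\|\le 1$, the length of the curve $t\mapsto R_x(tv)$ gives (U1). For $\|v\|>1$, use $\operatorname{dist}\le1$.

On the same compact set, $\|\nabla(f\circ R_x)(v)-\operatorname{grad}f(x)\|$ is continuous and vanishes at $v=0$. It is therefore less than $\theta$ for $\|v\|\le\sigma$, with $\sigma$ independent of $x$. The mean value theorem gives (U2).

(b) Condition (U1) holds with $L=1$. For (U2), take $\sigma$ from uniform continuity, and put

$$\gamma(t)=\operatorname{Exp}_x(tv),\qquad a=\langle\operatorname{grad}f(x),v\rangle+\theta\|v\|<0.$$

Let $t$ be the largest number in $[0,1]$ with $f(\gamma(t))\le f(x)+at$. Then $\gamma(t)\in C(x_0)$. Since $\gamma'$ is parallel, uniform continuity gives $(f\circ\gamma)'(t)<a$. Maximality forces $t=1$. ∎

### C. The Nonmonotone Adaptive Trust Region Algorithm

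The algorithm selects a nonzero direction $q_k\in T_{x_k}M$. By [1, (II.6)], this is an auxiliary subproblem solution if that solution passes an angle test, and $-g_k$ otherwise. We use only the resulting inequality

$$-\langle g_k,q_k\rangle\ge\tau\|g_k\|\|q_k\|. \tag{II.2}$$

The radius is built from

$$s_k=\max\Big\{\frac{-\langle g_k,q_k\rangle}{\langle H_kq_k,q_k\rangle}\|q_k\|,\ \lambda\hat\Delta_{k-1}\Big\}, \tag{II.3}$$

where $\hat\Delta_{k-1}>0$ is an auxiliary radius and the second entry is omitted for $k=0$. This formula and its use in [1, Lemma III.2] presuppose $\langle H_kq_k,q_k\rangle>0$, as holds for positive definite BFGS operators. The reference values are

$$D_0=f(x_0),\qquad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f(x_{k+1}), \tag{II.4}$$

with $0\le\eta_k\le\eta_{\max}<1$.

**Algorithm 1** (Ding et al. [1])

*Input:* $x_0\in M$, $H_0$, $\mu,\rho,\tau\in(0,1)$, $\lambda>1$, $\kappa>0$, $\delta\ge0$. Put $k=\alpha=0$.

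*Step 1.* Stop if $\|g_k\|\le\delta$.

*Step 2.* Form $q_k$ and $s_k$.

*Step 3.* Compute a trial step $d$ of radius $\Delta=\rho^\alpha\min\{s_k,\kappa\}$.

*Step 4.* If $D_k-f(R_{x_k}(d))<\mu\operatorname{Pred}_k(d)$, reject $d$, increase $\alpha$ by one and return to Step 3.

*Step 5.* Accept $d$ and put $x_{k+1}=R_{x_k}(d)$. Form $D_{k+1}$ and $H_{k+1}$, increase $k$ by one and return to Step 1.

We write $\hat d_k$, $\Delta_k$ and $P_k$ for the accepted step, its radius and its predicted reduction. In [1], $\delta>0$ and $H_k$ is updated by BFGS. We also allow $\delta=0$, any other update, and resetting $\alpha$ to zero in every Step 5.

## III. The Convergence

We first prove the global theorem. We then note that the first lemma also gives the linear rate stated in [1].

### A. Global Convergence

**Assumption 1.** The function $f$ is bounded below, and $\|\operatorname{grad}f\|$ is uniformly continuous on $C(x_0)$.

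**Assumption 2.** There is $Q>0$ with $\|H_k\|\le Q$ for all $k$, and the denominators in (II.3) are positive.

**Assumption 3.** The retraction is uniform on the set of iterates.

Assumption 1 is weaker than its counterpart in [1], because parallel transport preserves norms. Assumption 2 is that of [1], with its sign convention written out. Together with (II.2), it gives

$$s_k\ge\tau\|g_k\|/Q. \tag{III.1}$$

**Lemma III.1.** If $f$ is bounded below, then $f(x_k)\le D_k\le f(x_0)$ for all $k$, and $\sum_kP_k<\infty$.

*Proof:* Acceptance means $D_k-f(x_{k+1})\ge\mu P_k>0$. By (II.4),

$$f(x_{k+1})\le D_{k+1}\le D_k-(1-\eta_{\max})\mu P_k. \tag{III.2}$$

Thus $D_k$ decreases and stays at or above $\inf f$. Summing (III.2) finishes the proof. ∎

**Lemma III.2.** Suppose that Assumptions 1–3 hold. For every $\varepsilon>0$ there is $\sigma>0$ such that every trial with $\|g_k\|\ge\varepsilon$ and $\Delta\le\sigma$ is accepted.

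*Proof:* Put $\theta=(1-\mu)\beta\varepsilon/2$. Take $\sigma$ from (U2), small enough that $Q\sigma\le\theta$. Then $\Delta\le\varepsilon/Q$, so (II.1) gives $P:=\operatorname{Pred}_k(d)\ge\beta\varepsilon\Delta$. Hence

$$\langle g_k,d\rangle+\theta\|d\|\le-P+\tfrac12Q\Delta^2+\theta\Delta\le-P+2\theta\Delta\le-\mu P<0 .$$

By (U2) and Lemma III.1, $f(R_{x_k}(d))\le f(x_k)-\mu P\le D_k-\mu P$. ∎

**Theorem III.1 (Global Convergence).** Suppose that Assumptions 1–3 hold. Then Algorithm 1 either stops after finitely many steps or generates an infinite sequence $\{x_k\}$ with $\lim_{k\to\infty}\|g_k\|=0$.

*Proof:* By Lemma III.2, each iteration ends after finitely many trials. Suppose that the run is infinite, so that no $g_k$ is zero. Take $L\ge Q$ in (U1), and define

$$G_k=\inf_{j\ge0}\big\{\|g_j\|+\operatorname{dist}(x_k,x_j)\big\}.$$

Then $0\le G_k\le\|g_k\|$. The triangle inequality gives $G_k-G_{k+1}\le\operatorname{dist}(x_k,x_{k+1})\le L\Delta_k$. Therefore, by (II.1),

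$$G_k^2-G_{k+1}^2\le2G_k(G_k-G_{k+1})\le2\|g_k\|\min\{L\Delta_k,\|g_k\|\}\le\frac{2L}{\beta}P_k. \tag{III.3}$$

So $G_k^2+\frac{2L}{\beta}\sum_{j<k}P_j$ is nondecreasing. The series converges, and hence $G_k$ has a limit in $[0,\infty]$.

If the limit is not zero, then $\varepsilon:=\inf_k\|g_k\|>0$. Take $\sigma$ from Lemma III.2 and an integer $N\ge0$ with $\rho^N\kappa\le\sigma$. No trial with $\alpha=N$ is rejected, so $\alpha$ never exceeds $N$. By (III.1),

$$\Delta_k\ge\rho^N\min\{\tau\varepsilon/Q,\kappa\}. \tag{III.4}$$

Now (II.1) bounds $P_k$ away from zero, contrary to Lemma III.1.

Thus $G_k\to0$. This means that there are indices $j(k)$ with $\|g_{j(k)}\|\to0$ and $\operatorname{dist}(x_k,x_{j(k)})\to0$. All iterates lie in $C(x_0)$, so uniform continuity gives $\|g_k\|\to0$. ∎

**Corollary III.1.** Under Assumption 2, the conclusion of Theorem III.1 holds in each of the following cases.

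(a) The set $C(x_0)$ is compact and $R$ is any retraction. This includes every instance of problem (I.1).

(b) The manifold is complete, $R=\operatorname{Exp}$, $f$ is bounded below, and $\operatorname{grad}f$ is uniformly continuous on $C(x_0)$. This includes $\mathbb R^n$ with $R_x(v)=x+v$, for such $f$.

*Proof:* Assumption 1 holds in both cases. Lemmas II.1 and III.1 give Assumption 3. ∎

The auxiliary result [1, Theorem III.1] also follows, since $|\langle g_k,q_k\rangle|/\|q_k\|\le\|g_k\|$.

**Remark III.1.** In two cases the second paragraph of the theorem's proof suffices, and (U1) is not needed. If $\delta>0$, an infinite run would have $\inf_k\|g_k\|\ge\delta$, so the algorithm stops. If $\alpha$ is reset, (III.4) holds at each iteration with $\|g_k\|\ge\varepsilon$, so there are finitely many such iterations for each $\varepsilon>0$. The latter is the known direct argument described in Section I.

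**Remark III.2.** Positive curvature is used only for (III.1), and it can be dropped in two usual settings. Suppose that $s_0>0$, and that for $k\ge1$ the quotient in (II.3) is omitted when its denominator is not positive. If $\hat\Delta_k$ is a constant $\hat\Delta$, as in the experiments of [1], use $s_k\ge\min\{s_0,\lambda\hat\Delta\}$ in place of (III.1). If $\hat\Delta_k=\Delta_k$ and $\alpha$ is reset, as in [6], then Lemma III.2 gives $\Delta_k\ge\min\{\Delta_{k-1},\rho\sigma\}$. Hence $\Delta_k\ge\min\{\Delta_0,\rho\sigma\}$, which replaces (III.4).

### B. Local Convergence

The conditions below follow from those used for [1, Theorem III.3], namely its step length hypothesis and [1, (III.31), (III.43)]. Linear rates for averaged reference values go back to [7]. We do not treat the superlinear statement of [1].

**Theorem III.2 (R-linear Convergence).** Suppose that Assumptions 1 and 2 hold and the run is infinite. Suppose also that there are $x^+\in M$ and $p_1,p_2,\ell>0$ such that, for all large $k$,

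$$p_1d_R(x_k,x^+)^2\le f(x_k)-f(x^+)\le p_2\|g_k\|^2,\qquad\|\hat d_k\|\ge\ell\|g_k\|.$$

Then $x_k$ converges R-linearly to $x^+$.

*Proof:* Put $a_k=f(x_k)-f(x^+)$ and $e_k=D_k-f(x^+)$. For large $k$ we have $0\le a_k\le e_k\le e_{k-1}$, and (II.1) gives $P_k\ge\beta\min\{\ell,1/Q\}a_k/p_2$. By (III.2), $e_{k+1}\le e_k-ca_k$ for a constant $c\in(0,1)$. By (II.4), $a_k\ge e_k-\eta_{\max}e_{k-1}$. Hence

$$e_{k+1}\le(1-c)e_k+c\,\eta_{\max}e_{k-1}\le\big(1-c(1-\eta_{\max})\big)e_{k-1}.$$

So $e_k$ decays geometrically, and $p_1d_R(x_k,x^+)^2\le e_k$. ∎

## IV. A Counterexample

This section shows that Assumption 3 cannot be deleted from Theorem III.1, even under the hypotheses of [1]. The example is not used in the proofs above.

Let $M=\mathbb R$, and let $f$ be smooth and $10$-periodic with $f(x)=x^2/2$ on $[1,4]$. Then $f$ is bounded below and $f'$ is Lipschitz on $\mathbb R$. Put

$$u_k=2+2^{-k},\qquad x_k=10k+u_k .$$

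For each $k\ge0$, choose a smooth function $\psi_k$ that equals $0$ near $0$, equals $10$ near $-2^{-k-1}$, and satisfies

$$\psi_k(-2^{-j})=x_0-x_k+2^{-j},\qquad j=0,\dots,k.$$

Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Define

$$R_x(v)=x+v+\sum_{k\ge0}\chi(x-x_k)\psi_k(v). \tag{IV.1}$$

The sum is locally finite, so $R$ is a smooth retraction. By construction, $R_{x_k}(-2^{-j})=x_0$ for $0\le j\le k$, and $R_{x_k}(-2^{-k-1})=x_{k+1}$.

Run Algorithm 1 from $x_0=3$ with $\rho=1/2$, $\kappa=1$, $\delta<2$, $H_k=1$ and exact subproblem solutions. Suppose that iteration $k$ begins at $x_k$ with $\alpha\le k$, as it does for $k=0$. Then $s_k\ge g_k=u_k>2$, so the trial step is $d=-2^{-\alpha}$.

While $\alpha\le k$, the trial point is $x_0$. It is rejected because $D_k\le f(x_0)$ by Lemma III.1. For $\alpha=k+1$, the trial point is $x_{k+1}$. It is accepted because

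$$D_k-f(x_{k+1})\ge f(x_k)-f(x_{k+1})=\operatorname{Pred}_k(d).$$

By induction, with or without resetting $\alpha$, the algorithm generates the whole sequence $\{x_k\}$, and $|g_k|\to2$.

The value $H_k=1$ equals both $f''(x_k)$ and the secant quotient $(g_{k+1}-g_k)/\hat d_k$. The example therefore applies to exact Hessians and to the BFGS update.

## V. Conclusion

The global convergence of Algorithm 1 follows from two standard estimates and the one-step inequality (III.3). Under the original conditions on the model, this proves the main theorem of [1] for orthogonal constraints, with only a continuously differentiable objective. On general manifolds the theorem holds for uniform retractions and can fail for others. Inequality (III.3) uses no property of the radius rule, so it can replace the block argument for other trust region methods with bounded model Hessians and summable Cauchy decreases.
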